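\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\Pr}{\mathrm P}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title[Search and Post-Search Estimators]{Search and Post-Search Estimators for Grouped Panel Data Models with General Covariates and Many Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chetverikov and Manresa showed that the slope in a grouped panel data model can be estimated, at polynomial cost, as accurately as if the groups were known. They assume a factor model for the covariates, fixed numbers $G$ of groups and $d$ of covariates, and squared distances of order $T$ between the group paths. We obtain the same oracle property without these three restrictions. Identification rests only on the rank condition used for the NP-hard grouped fixed-effect estimator, so time-invariant covariates are allowed. For covariates of bounded leverage and groups of comparable size, our estimator runs in polynomial time and equals the oracle estimator with probability approaching one. This holds for well-separated groups when $G=o(N)$, $d=o(T)$, and $\log N=o(T)$, although the matrix of effects may then have full rank. For fixed $G$ and $d$, it holds when the squared distances dominate $\log N+T/N$. The cost is exponential in the leverage, and we show that it cannot be made polynomial in the leverage unless $\mathrm{NP}=\mathrm{RP}$.
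\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the model
\begin{equation}\label{eq: model}
y_{it}=x_{it}'\beta+\alpha_{g_it}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.
\end{equation}
The outcome $y_{it}\in\R$ and the covariates $x_{it}\in\R^d$ are observed. The group labels $g_i\in\{1,\dots,G\}$, the group paths $\alpha_\gamma=(\alpha_{\gamma1},\dots,\alpha_{\gamma T})'$, and the noise $v_{it}$ are not, and the covariates may depend on the labels and the paths in any way. The target is $\beta$. The benchmark is the \emph{oracle estimator}, that is, OLS with a dummy for every pair of a true group and a period.

Bonhomme and Manresa \cite{BM15} introduced the model and proved that least squares over all partitions of the units matches the oracle. Their optimization problem contains K-means and is NP-hard. Chetverikov and Manresa \cite[Theorems 3.2 and 3.4]{CM22} reached the same conclusion with an easily computed post-spectral estimator. The price is a model for the covariates,
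\begin{equation}\label{eq: factor}
x_{it}=\sum_{m=1}^M\rho_{im}\alpha^m_{g_it}+z_{it},
\end{equation}
in which $M$ is fixed and the idiosyncratic part $z_{it}$ has a nonsingular second moment matrix. Both results keep $G$ and $d$ fixed, and both require the groups to be well separated, meaning that
$$
\Delta^2=\min_{\gamma\neq\gamma'}\|\alpha_\gamma-\alpha_{\gamma'}\|^2
$$
is at least of order $T$.

We show that none of these restrictions is needed for matching the oracle in polynomial time. To state a special case, write $x_i=(x_{i1},\dots,x_{iT})'$ and call $\|x_i\|^2/T$ the \emph{leverage} of unit $i$, where $\|\cdot\|$ is the spectral norm. Suppose that the leverages are bounded, the groups have comparable sizes, the noise is sub-Gaussian, and the rank condition and the usual moment bounds of \cite{BM15} hold. Then our \emph{post-search estimator} takes polynomial time, and it equals the oracle estimator with probability approaching one whenever $\log N\le T$ and
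\begin{equation}\label{eq: headline}
\Delta^2\gg\log N+\frac{GT}{N}+\min\big\{G,\sqrt{T\log N}\big\}+d.
\end{equation}
Here $a\gg b$ means $a/b\to\infty$. This improves the result of \cite{CM22} in three ways.
\begin{enumerate}
\item The model \eqref{eq: factor} is dropped. The covariates need no idiosyncratic variation and may be constant over time.
\item With well-separated groups and $\log N=o(T)$, we allow any $G=o(N)$ and any $d=o(T)$. In particular, there may be far more groups than periods.
\item With fixed $G$ and $d$, the requirement $\Delta^2\geq cT$ is reduced to $\Delta^2\gg\log N+T/N$. A remark in \cite{CM22} anticipates a logarithmic separation for i.i.d.\ Gaussian noise. Here the noise may be non-Gaussian, heteroskedastic, and serially dependent.
\end{enumerate}

We keep the three-step scheme of \cite{CM22}: a preliminary estimator, a classifier, and pooled OLS. The main novelty is in the first step. Differencing two units of the same group removes the effect, so a few gradient steps on such differences move any candidate $b$ toward $\beta$. We do not know which pairs to use, and we draw them at random. This would be hopeless if a long run of correct draws were needed. However, a semidefinite relaxation of K-means yields a criterion that measures $\|b-\beta\|^2$ up to a constant factor, a common shift, and sampling error. The criterion lets us keep each gain, so that only short runs are needed. Their length is proportional to the average leverage and does not otherwise depend on $G$, $d$, or the desired accuracy.

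The closest other work is by Mugnier \cite{Mu25}. He avoids \eqref{eq: factor}, does not need to know $G$, and allows heavier tails and very small groups. His main results concern well-separated groups and take a consistent preliminary estimator as an input. The tractable estimators proposed for this role treat \eqref{eq: model} as a factor model. They include the nuclear norm estimators of \cite{MW26}; see also \cite{AWZ22,Z19} for faster rates that are robust to weak factors. This approach has two limits. First, it needs the matrix $(\alpha_{g_it})$ to have low rank, which in general fails when $G\geq T$. Second, it needs the covariates to be distinguishable from the factors, which is more than \cite{BM15} requires; see Remark \ref{rem: examples}. To our knowledge, no polynomial-time estimator was previously shown to match the oracle when $G\geq T$ and the covariates are correlated with the effects.

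Our tools have several sources. The relaxation is due to Peng and Wei \cite{PW07}, and its use for denoising to Mixon, Villar, and Ward \cite{MVW17}. Royer \cite{R17} and Giraud and Verzelen \cite{GV19} proved exact recovery for it in models without covariates, and we borrow from this line of work the trace bound \eqref{eq: trace}. The gradient steps are randomized Kaczmarz steps \cite{SV09} with the partially biased sampling of \cite{NSW16}. Waiting for a clean random subsample is the idea of RANSAC \cite{FB81}. Our pairs also resemble the batches in list-decodable regression \cite{DJKS23}, although that literature assumes i.i.d.\ observations within the clean batches.

We also give two extensions. In the setting of \cite{CM22} with \eqref{eq: factor} removed, semidefinite programs can be replaced by singular value decompositions, and about $\log^2N$ of them suffice. In the other direction, some bound on the leverage is necessary. For a fixed number of comparable groups our method is polynomial up to leverage $O(\log N)$, whereas at leverage $N^\epsilon$ even consistent estimation in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$.

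The results are theoretical. The degree of our polynomial can be large, and we report no simulations. As in \cite{CM22}, $G$ is known, and we do not address inference in the absence of any separation.

Section \ref{sec: estimation} defines the estimators, Section \ref{sec: theory} gives their properties, and Section \ref{sec: extensions} contains the extensions. The main proofs are in Section \ref{sec: proofs}. Two lemmas and the other proofs are in the appendices.

\section{Estimation}\label{sec: estimation}

Let $y_i,v_i\in\R^T$ collect the outcomes and the noise of unit $i$. Let $Y$, $V$, $\Gamma$, and $X(b)$ be the $N\times T$ matrices with rows $y_i'$, $v_i'$, $\alpha_{g_i}'$, and $(x_ib)'$. The matrix of residuals at $b\in\R^d$ is
$$
R(b)=Y-X(b)=\Gamma+X(\beta-b)+V.
$$
Let $\cM$ be the set of $N\times T$ matrices with at most $G$ distinct rows, so that $\Gamma\in\cM$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. For a positive semidefinite $N\times N$ matrix $B$, we put $\|U\|_B^2=\langle U,BU\rangle$.

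\subsection{Search Estimator}

We first define the criterion. The feasible set of the relaxation in \cite{PW07} is
$$
\cK=\big\{B\in\R^{N\times N}\colon B=B'\succeq0,\ B_{ij}\geq0\text{ for all }i,j,\ B1_N=1_N,\ \tr(B)=G\big\}.
$$
Given $b$, compute $\hat B(b)\in\cK$ and then $\hat\Gamma(b)\in\cM$ such that
\begin{align}
\|R(b)\|^2_{I-\hat B(b)}&\leq\min_{B\in\cK}\|R(b)\|_{I-B}^2+1,\label{eq: sdp}\\
\|\hat\Gamma(b)-\hat B(b)R(b)\|_F&\leq K\min_{A\in\cM}\|A-\hat B(b)R(b)\|_F.\label{eq: kmeans}
\end{align}
The first task is a semidefinite program solved to additive accuracy one. The second is K-means solved up to an absolute constant factor $K$, for example by the algorithm in \cite{JV01}. Both can be done deterministically in polynomial time. The criterion is
$$
\hat Q(b)=\frac1{NT}\|R(b)-\hat\Gamma(b)\|_F^2.
$$

Next, define
$$
\ell=\frac1N\sum_{i=1}^N\|x_i\|^2,\qquad w_{ij}=\|x_i\|^2+\|x_j\|^2+2\ell,
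$$
and fix a number of rounds $J$. All draws below are independent of each other given the data.

\medskip
\noindent{\bf Search Algorithm.} Start from $b=0$ and repeat the following steps $J$ times.

{\em Step 1:} draw an integer $m\geq1$ with $\Pr(m=k)=2^{-k}$;

{\em Step 2:} draw $m$ pairs $(i,j)\in\{1,\dots,N\}^2$, each with probabilities $w_{ij}/(4N^2\ell)$;

{\em Step 3:} set $b^+=b$ and, for each pair in turn, replace $b^+$ by
$$
b^++\frac{1}{4w_{ij}}(x_i-x_j)'\big\{y_i-y_j-(x_i-x_j)b^+\big\};
$$

{\em Step 4:} if $\hat Q(b^+)<\hat Q(b)$, replace $b$ by $b^+$.

\medskip
\noindent The \emph{search estimator} $\tilde\beta$ is the final value of $b$. A round consists of one evaluation of $\hat Q$ and, on average, two updates. The total cost is thus $J$ times a polynomial in the size of the data.

\subsection{Classifier}

We label the distinct rows of $\hat\Gamma(\tilde\beta)$ by elements of $\{1,\dots,G\}$ and let $\hat g_i$ be the label of row $i$. No threshold and no sample splitting are involved.

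\subsection{Post-Search Estimator}

The \emph{post-search estimator} $\hat\beta$ is defined by
\begin{equation}\label{eq: ols}
(\hat\beta,\hat\alpha)\in\arg\min_{b\in\R^d,\ a\in\R^{G\times T}}\sum_{i=1}^N\sum_{t=1}^T(y_{it}-x_{it}'b-a_{\hat g_it})^2.
\end{equation}
The oracle estimator $\hat\beta^0$ solves the same problem with $g_i$ in place of $\hat g_i$.

\section{Asymptotic Theory}\label{sec: theory}

We treat $\beta$, the labels, and the paths as non-stochastic. The pairs $(x_i,v_i)$ are independent across $i$ but need not be identically distributed, so the covariates can contain an arbitrary non-stochastic component. Limits are taken as $N\to\infty$. All features of the model, including $T$, $G$, and $d$, may depend on $N$, subject to $G\geq2$ and $\log N\leq T$; only quantities called constants may not. Let $N_\gamma\geq1$ be the size of group $\gamma$, let $N_{\min}$ and $N_{\max}$ be the extreme sizes, and put $\varrho=N_{\max}/N_{\min}$.

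\subsection{Search Estimator}

Call a random vector $\xi$ \emph{$\sigma$-sub-Gaussian} if $\E[\xi]=0$ and $\|u'\xi\|_{\psi_2}\leq\sigma\|u\|$ for all $u$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm of \cite[Section 2.5.2]{V18}.

\begin{assumption}\label{as: noise}
For some constant $C_1$, every $v_i$ is $C_1$-sub-Gaussian.
\end{assumption}

\begin{assumption}\label{as: size}
For some constant $C_2$ and non-stochastic sequences $1\leq L\leq\bar L$, with probability approaching one, (i) $\|X(\delta)\|_F^2\leq C_2NT\|\delta\|^2$ for all $\delta\in\R^d$, and (ii) $\ell\leq LT$ and $\max_i\|x_i\|^2\leq\bar LT$.
\end{assumption}

\begin{assumption}\label{as: id}
For some constant $c_1>0$, with probability approaching one,
$$
\|\Gamma+X(\delta)-A\|_F^2\geq c_1NT\|\delta\|^2\quad\text{for all }\delta\in\R^d\text{ and }A\in\cM.
$$
\end{assumption}

Assumption \ref{as: noise} is Assumption 3.1(i) of \cite{CM22}. Assumption \ref{as: size}(i) fixes the scale of the covariates, and part (ii) names bounds on the average and the largest leverage. Part (i) implies $\ell\leq C_2dT$, so \emph{$L$ can always be taken bounded when $d$ is fixed}.

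Assumption \ref{as: id} says that a wrong slope cannot be offset by regrouping. It follows from the rank condition of \cite{BM15}, which is also Assumption 3.7 of \cite{CM22}. That condition requires that, for every $\nu\in\{1,\dots,G\}^N$,
\begin{equation}\label{eq: BM}
\frac1{NT}\sum_{i=1}^N(x_i-\bar x_i^\nu)'(x_i-\bar x^\nu_i)\succeq c_1I_d,
\end{equation}
where $\bar x_i^\nu$ is the mean of $x_j$ over the cell $\{j\colon\nu_j=\nu_i,\ g_j=g_i\}$. Indeed, if $\nu$ labels the rows of $A$, then the rows of $\Gamma-A$ are constant on each cell, and demeaning within cells can only reduce the Frobenius norm.

The rate of the search estimator is the number $\tau$ given by
\begin{gather*}
\tau^2=\frac GN+\frac{H+D}{T},\qquad H=\min\big\{G,\sqrt{T\log N}\big\},\\
D=d+\frac1{NT}\sum_{i=1}^N\E\big[\|x_i\|_F^2+\|x_i'v_i\|^2\big].
\end{gather*}
We take $D$ to be finite. Exogeneity enters only through $D$. We have $D=O(d)$ if the entries of $x_{it}$ have bounded second moments and the entries of $x_{it}v_{it}$ have mean zero and uniformly summable autocovariances. Predetermined covariates are allowed.

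\begin{theorem}[Rate of Convergence of Search Estimator $\tilde\beta$]\label{thm: search}
Let Assumptions \ref{as: noise}--\ref{as: id} hold. There is a constant $C_0$, depending only on $c_1$ and $C_2$, such that if
\begin{equation}\label{eq: J}
J\geq(N/N_{\min})^{C_0L}\log(N+N\|\beta\|),
\end{equation}
then $\|\tilde\beta-\beta\|=O_P(\tau)$.
\end{theorem}

From now on, $J$ is assumed to satisfy \eqref{eq: J}.

\begin{remark}[Running Time]
Suppose that $\|\beta\|$ grows at most polynomially. The bound \eqref{eq: J} is polynomial in $N$ if $L$ is bounded, whatever the number and the sizes of the groups. It is also polynomial if $L=O(\log N)$ and $N/N_{\min}$ is bounded. If $L$ and $N/N_{\min}$ are both bounded, then $J=\lceil\log^2N\rceil$ satisfies \eqref{eq: J} for all large $N$, and no constant has to be known.
\end{remark}

\begin{remark}[Two Examples]\label{rem: examples}
(a) Let $G=2$, $d=1$, $\alpha_{\gamma t}=\gamma$, and $x_{it}=\xi_i$ with bounded non-stochastic $\xi_i$. Suppose that, within one group, each of three fixed values of $\xi_i$ is taken by a number of units of order $N$. Two cell means cannot be close to all three values, so \eqref{eq: BM} holds. However, $\Gamma+X(\delta)$ has rank at most one for every $\delta$, so a bound on the rank of the effects does not identify $\beta$. The nonsingularity condition on $z_{it}$ in \cite{CM22} fails, and so does the condition for low-rank regressors in \cite[Proposition 1]{MW26}.

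(b) Let $x_i=\varsigma_i+z_i$, where the $\varsigma_i$ are any non-stochastic matrices with $\max_i\|\varsigma_i\|^2=O(T)$, and the $z_i$ have i.i.d.\ standard normal entries independent of the noise. If $G=o(N)$, $d=o(T)$, and $\log N=o(T)$, then Assumptions \ref{as: size} and \ref{as: id} hold with bounded $\bar L$, and $D=O(d)$; see Appendix \ref{app: remaining}. Here neither $\Gamma$ nor the systematic part of the covariates needs to have low rank.
\end{remark}

\begin{remark}[Optimality of the Preliminary Rate]
For bounded $G$ and $D$, the rate $\tau\asymp(N\wedge T)^{-1/2}$ is slower than the rate $(N\wedge T)^{-1}$ obtained in \cite{CM22} under \eqref{eq: factor}. For $T\leq N$, it cannot be improved under our assumptions. Let $x_{it}=\xi_i$ take the values $-1,0,1$ equally often. Let $s_i$ be independent signs with $\E[s_i]=-\xi_i/2$, and put $y_{it}=(\xi_i/2+s_i)/\sqrt T$. These data follow \eqref{eq: model} with $\beta=0$, $\Gamma=0$, and $v_{it}=y_{it}$. Conditionally on the signs, they also follow \eqref{eq: model} with $\beta=1/(2\sqrt T)$, $\alpha_{g_it}=s_i/\sqrt T$, and no noise. By the argument in Remark \ref{rem: examples}(a), both descriptions satisfy our assumptions with $G=2$ and bounded $D$, except for signs in a set of vanishing probability. Hence no estimator has error $o_P(T^{-1/2})$ uniformly.
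\end{remark}

\subsection{Classifier}

Exact classification needs one more condition.

\begin{assumption}\label{as: sep}
We have $\Delta^2\gg\log N+\varrho\bar LT\tau^2$.
\end{assumption}

For bounded $\varrho$ and $\bar L$ and $D=O(d)$, this is \eqref{eq: headline}. If $d$ is also fixed, it follows from $\Delta^2\gg\log N+G(1+T/N)$. The right-hand side is the order required in \cite[Theorem 1]{GV19} for exact recovery by the relaxation \eqref{eq: sdp} with heteroskedastic noise and no covariates.

\begin{theorem}[Consistency of Classifier $\hat g$]\label{thm: classifier}
Under Assumptions \ref{as: noise}--\ref{as: sep}, with probability approaching one, $\hat g$ and $g$ induce the same partition of $\{1,\dots,N\}$.
\end{theorem}

\subsection{Post-Search Estimator}

Let $\check x_i$ be the deviation of $x_i$ from its mean over the true group of unit $i$. The following is our main result.

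\begin{theorem}[Oracle Property of Post-Search Estimator $\hat\beta$]\label{thm: main}
Let Assumptions \ref{as: noise}--\ref{as: id} hold.
\begin{enumerate}
\item[(i)] We have $\|\hat\beta-\beta\|=O_P(\tau)$.
\item[(ii)] If Assumption \ref{as: sep} also holds, then $\Pr(\hat\beta=\hat\beta^0)\to1$.
\item[(iii)] If, in addition, $d$ is fixed, $(NT)^{-1}\sum_i\check x_i'\check x_i\to_P\check\Sigma$, and $(NT)^{-1/2}\sum_i\check x_i'v_i\to_DN(0,\Omega)$, then
$$
\sqrt{NT}(\hat\beta-\beta)\to_DN(0,\check\Sigma^{-1}\Omega\check\Sigma^{-1}).
$$
\end{enumerate}
\end{theorem}

The conditions in (iii) are Assumption 3.9 of \cite{CM22} and concern only the oracle regression. Since the partition is recovered exactly, standard errors also coincide with their oracle versions with probability approaching one. Every test or confidence set that is asymptotically valid with known groups thus remains so, including when $G$ and $d$ grow.

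\begin{remark}[Relation to the Assumptions in \cite{CM22}]\label{rem: nesting}
The hypotheses of Theorem 3.4 in \cite{CM22}, together with the mean-zero conditions in their model, imply Assumptions \ref{as: noise}--\ref{as: sep} with bounded $\bar L$ and $\varrho$ and with $D=o(T)$. We verify this in Appendix \ref{app: remaining}. Theorem \ref{thm: main} therefore covers all their models. It does not use their compactness conditions, their bound on the paths, or their condition $\log T=o(N)$.
\end{remark}

\section{Extensions}\label{sec: extensions}

The first extension simplifies the estimator when there are few groups. The second shows that the dependence of the cost on the leverage cannot be polynomial.

\subsection{Spectral Implementation}

Replace $\hat B(b)$ by the orthogonal projection on $G$ leading eigenvectors of $R(b)R(b)'$, and keep \eqref{eq: kmeans} and the Search Algorithm. Then classify unit $i$ by the row of $\hat\Gamma(\tilde\beta)$ that is nearest to $y_i-x_i\tilde\beta$, and compute \eqref{eq: ols}. Combining a projection, approximate K-means, and reassignment in this way is standard in clustering; see \cite{KK10}.

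\begin{theorem}[Spectral Implementation]\label{thm: spectral}
For this version, Theorem \ref{thm: search} holds with $H$ replaced by $G$. Suppose in addition that $G$, $\varrho$, and $\bar L$ are bounded, that $D+\log N=o(T)$, and that $\Delta^2\geq cT$ for a constant $c>0$. Then the conclusions of Theorem \ref{thm: classifier} and Theorem \ref{thm: main}(ii) hold, and so does Theorem \ref{thm: main}(iii).
\end{theorem}

\subsection{High-Leverage Model}

For even $N$, let $\mathcal P_N(L)$ be the following set of models. We have $T=N$, two groups of equal size, $\alpha_{1t}=0$, $\alpha_{2t}=1$, $d\leq L$, and $\|\beta\|\leq1$. The $v_{it}$ are i.i.d.\ symmetric signs. The covariates are non-stochastic and time-invariant, they satisfy Assumption \ref{as: size} with $\bar L=L$ and the rank condition \eqref{eq: BM}, and all data are integers.

These models are statistically easy. We have $D=O(L)$, so Theorem \ref{thm: main}(ii) applies whenever $L=o(\sqrt N)$, at a cost of $2^{O(L)}N^{O(1)}$ operations.

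\begin{theorem}[Computational Lower Bound]\label{thm: hard}
There are positive absolute constants $c_1$, $C_2$, $\epsilon_0$, and $k_0$ with the following property. Suppose that an estimator $\check\beta$, computed by a randomized polynomial-time algorithm, satisfies $\Pr(\|\check\beta-\beta\|\leq\epsilon_0)\geq1/2$ in every model of $\mathcal P_N(L_N)$, for all large even $N$.
\begin{enumerate}
\item[(i)] If $L_N\geq N^\epsilon$ for a constant $\epsilon>0$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(ii)] If $L_N\geq(\log N)^a$ for a constant $a>0$, then satisfiability of Boolean formulas of length $n$ can be decided in randomized time $\exp(O(n^{k_0/a}))$.
\end{enumerate}
\end{theorem}

Thus, unless satisfiability can be decided in randomized time $\exp(O(n^\epsilon))$ for every $\epsilon>0$, the largest leverage compatible with polynomial time lies between $\log N$ and a fixed power of $\log N$. The NP-hardness of K-means does not give such a statement. It concerns one optimization problem on arbitrary data, whereas Theorem \ref{thm: hard} concerns all estimators on data from an identified model with well-separated groups.

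\section{Proofs of Theorems \ref{thm: search}, \ref{thm: classifier}, and \ref{thm: main}}\label{sec: proofs}

The letter $C$ denotes constants that depend only on $c_1$, $C_1$, and $C_2$ and may differ between occurrences. Let $B^*$ be the matrix with entries $1\{g_i=g_j\}/N_{g_i}$. It is the projection that takes group means, it belongs to $\cK$, and $B^*\Gamma=\Gamma$.

Every $B\in\cK$ is doubly stochastic, so $0\preceq B\preceq I$. Hence, for any $N\times T$ matrix $U$,
\begin{equation}\label{eq: contraction}
\|BU\|_F\leq\|U\|_B\leq\|U\|_F,\qquad\|(I-B)U\|_F\leq\|U\|_{I-B}\leq\|U\|_F.
\end{equation}
If $U$ has rows $u_i'$, then row $i$ of $(I-B)U$ is $\sum_jB_{ij}(u_i-u_j)'$, and
\begin{equation}\label{eq: laplacian}
\|U\|^2_{I-B}=\frac12\sum_{i,j}B_{ij}\|u_i-u_j\|^2.
\end{equation}
We work on the event where the inequalities in Assumptions \ref{as: size} and \ref{as: id} hold. Taking $A=\Gamma+B^*X(\delta)$ in Assumption \ref{as: id} gives
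\begin{equation}\label{eq: within}
\|(I-B^*)X(\delta)\|_F^2\geq c_1NT\|\delta\|^2\ \text{ for all }\delta,\qquad\text{and so}\qquad\ell\geq c_1T.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm: search}]
Let $\kappa\geq1$ be the random variable from Lemma \ref{lem: noise}. There are four steps.

\smallskip
{\bf Step 1.} We first prove that, for all $b\in\R^d$,
\begin{equation}\label{eq: denoise}
\|\hat\Gamma(b)-\Gamma\|_F\leq4(1+K)\big(\|X(\beta-b)\|_F+\kappa\big).
\end{equation}
Write $E=X(\beta-b)$, $R=R(b)$, $B=\hat B(b)$, $a=\|\Gamma\|_{I-B}$, and $u=\|E\|_F+\kappa\geq1$. By \eqref{eq: sdp} and $(I-B^*)\Gamma=0$,
$$
\|R\|^2_{I-B}\leq\|R\|^2_{I-B^*}+1\leq\|E+V\|_F^2+1.
$$
The left-hand side equals
$$
a^2+2\langle(I-B)\Gamma,E+V\rangle+\|E+V\|_F^2-\|E+V\|_B^2.
$$
By \eqref{eq: contraction} and Lemma \ref{lem: noise}, we have $|\langle(I-B)\Gamma,E+V\rangle|\leq au$ and $\|E+V\|_B\leq u$. Thus $a^2\leq2au+2u^2$, which gives $a\leq3u$. Consequently,
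$$
\|BR-\Gamma\|_F\leq\|(I-B)\Gamma\|_F+\|B(E+V)\|_F\leq4u.
$$
Now \eqref{eq: denoise} follows from \eqref{eq: kmeans} with $A=\Gamma$ and the triangle inequality.

\smallskip
{\bf Step 2.} We next compare the criterion with $\|b-\beta\|^2$. For $A\in\cM$, let $W=\Gamma+X(\beta-b)-A$. By Assumptions \ref{as: id} and \ref{as: size}(i),
$$
\|b-\beta\|\leq\frac{\|W\|_F}{\sqrt{c_1NT}},\qquad\|\Gamma-A\|_F\leq\big(1+\sqrt{C_2/c_1}\big)\|W\|_F.
$$
Hence Lemma \ref{lem: noise} yields $|\langle W,V\rangle|\leq\kappa_1\|W\|_F$, where
$$
\kappa_1=\big(1+\sqrt{C_2/c_1}\big)\kappa+\frac{\|\sum_ix_i'v_i\|}{\sqrt{c_1NT}}.
$$
Since $\E\|\sum_ix_i'v_i\|^2\leq N\sum_i\E\|x_i'v_i\|^2\leq N^2TD$, we have $\kappa_1^2=O_P(NT\tau^2)$. Define
$$
\Phi(b,A)=\frac{\|R(b)-A\|_F^2-\|V\|_F^2+2\kappa_1^2}{NT}=\frac{\|W\|_F^2+2\langle W,V\rangle+2\kappa_1^2}{NT}
$$
and $\Phi(b)=\Phi(b,\hat\Gamma(b))$. The difference $\Phi(b)-\hat Q(b)$ does not depend on $b$. The last numerator lies between $\|W\|_F^2/2$ and $2\|W\|_F^2+3\kappa_1^2$. Using \eqref{eq: denoise} for the upper bound, we get, for all $b\in\R^d$ and $A\in\cM$,
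\begin{equation}\label{eq: sandwich}
\Phi(b,A)\geq\frac{c_1}2\|b-\beta\|^2,\qquad\Phi(b)\leq C_3\Big(\|b-\beta\|^2+\frac{\kappa_1^2}{NT}\Big),
\end{equation}
where $C_3\geq c_1$ depends only on $c_1$ and $C_2$.

\smallskip
{\bf Step 3.} We now study the updates when pairs are drawn within groups. Let $p_{ij}=B^*_{ij}/N$. This is a symmetric distribution on pairs with uniform marginals, so $p^*_{ij}=p_{ij}w_{ij}/(4\ell)$ is also a distribution. Let $\E^*$ denote expectation, given the data, over independent pairs drawn from $p^*$. Put
$$
\zeta_{ij}=(x_i-x_j)'(v_i-v_j),\qquad s^2=\sum_{i,j}p_{ij}\|\zeta_{ij}\|^2.
$$
We have $\zeta_{ii}=0$. For $i\neq j$, independence and Assumption \ref{as: noise} give $\E\|x_i'v_j\|^2\leq C\E\|x_i\|_F^2$. Thus $\E[s^2]\leq CDT$, and
$$
\omega^2:=\frac{\kappa_1^2}{NT}+\frac{2s^2}{(c_1T)^2}+\frac1N=O_P(\tau^2).
$$

Consider one update with $g_i=g_j$, and write $z=x_i-x_j$. The error $\delta=b^+-\beta$ is replaced by
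$$
\delta^+=\delta-\frac{z'z\delta-\zeta_{ij}}{4w_{ij}}.
$$
Since $\|z\|^2\leq2w_{ij}$, we have $\|z'z\delta-\zeta_{ij}\|^2\leq4w_{ij}\|z\delta\|^2+2\|\zeta_{ij}\|^2$. As $w_{ij}\geq2\ell$, it follows that
$$
\|\delta^+\|^2\leq\|\delta\|^2-\frac1{4w_{ij}}\Big\{\|z\delta\|^2-2\delta'\zeta_{ij}-\frac{\|\zeta_{ij}\|^2}{4\ell}\Big\}.
$$
By \eqref{eq: laplacian} and \eqref{eq: within}, $\sum_{i,j}p_{ij}\|(x_i-x_j)\delta\|^2\geq2c_1T\|\delta\|^2$. Also,
$$
2\sum_{i,j}p_{ij}\delta'\zeta_{ij}\leq c_1T\|\delta\|^2+\frac{s^2}{c_1T}.
$$
Put $\theta=c_1T/(16\ell)$, which lies in $[c_1/(16L),1/16]$. Averaging with the weights $p^*_{ij}$ and using $\ell\geq c_1T$ gives
$$
\E^*\|\delta^+\|^2\leq\|\delta\|^2-\frac1{16\ell}\Big\{c_1T\|\delta\|^2-\frac{2s^2}{c_1T}\Big\}\leq(1-\theta)\|\delta\|^2+\theta\omega^2.
$$
Let $m_0=\lceil(16L/c_1)\log(16C_3/c_1)\rceil$. After $m_0$ such updates started from $b$,
$$
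\E^*\|b^+-\beta\|^2\leq\frac{c_1}{16C_3}\|b-\beta\|^2+\omega^2.
$$
By Markov's inequality and \eqref{eq: sandwich}, with $p^*$-probability at least $1/2$,
\begin{equation}\label{eq: success}
\Phi(b^+)\leq\Phi(b)/4+3C_3\omega^2\leq\max\big\{\Phi(b)/2,\ 6C_3\omega^2\big\}.
\end{equation}

\smallskip
{\bf Step 4.} Finally, we return to the actual draws. Call a round successful if $\Phi(b^+)$ is at most the right-hand side of \eqref{eq: success}. The algorithm draws $(i,j)$ with probability $w_{ij}/(4N^2\ell)\geq(N_{\min}/N)p^*_{ij}$, and it draws $m=m_0$ with probability $2^{-m_0}$. Given the data and all earlier rounds, a round is therefore successful with probability at least
$$
q=\frac12\Big(\frac{N_{\min}}{2N}\Big)^{m_0}.
$$
Each round replaces $\Phi(b)$ by $\min\{\Phi(b),\Phi(b^+)\}$. Since $\omega^2\geq1/N$, we have $\Phi(0)\leq C_3\omega^2(1+N\|\beta\|^2)$. Hence $k=\lceil\log_2(1+N\|\beta\|^2)\rceil$ successes guarantee that
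\begin{equation}\label{eq: final}
\Phi(\tilde\beta)\leq6C_3\omega^2.
\end{equation}
Because $N/N_{\min}\geq2$ and $L\geq1$, we can choose $C_0$, depending only on $c_1$ and $C_3$, so that \eqref{eq: J} implies $qJ\geq\max\{2k,\log N\}$. The number of successes stochastically dominates a binomial variable with parameters $J$ and $q$. By Chebyshev's inequality, it is below $k$ with conditional probability at most $4/(qJ)\leq4/\log N$. Thus \eqref{eq: final} holds with probability approaching one, and the theorem follows from \eqref{eq: sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: classifier}]
Write $R=R(\tilde\beta)$, $B=\hat B(\tilde\beta)$, and $E=X(\beta-\tilde\beta)$. Let $r_i'$ and $e_i'$ be the rows of $R$ and $E$, and put $\varepsilon=\max_i\|e_i\|$. For $U\in\{R,E,V\}$, write $\bar U=B^*U$ and $\check U=U-\bar U$, with rows $\bar u_{g_i}'$ and $\check u_i'$. A subscript $\gamma$ on a matrix selects the rows of group $\gamma$.

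By Theorem \ref{thm: search}, $\varepsilon^2=O_P(\bar LT\tau^2)$. Assumption \ref{as: sep} then gives
$$
\Xi:=\log N+d+\varrho\Big(H+\frac{GT}N+\varepsilon^2\Big)=o_P(\Delta^2).
$$
Note that $N/N_{\min}\leq\varrho G$, so $T/N_{\min}\leq\Xi$. Define
$$
S=\|\bar R\|^2_{I-B}=\frac12\sum_{i,j}B_{ij}\|\bar r_{g_i}-\bar r_{g_j}\|^2,\qquad\mu=\sum_{i,j\colon g_i\neq g_j}B_{ij}.
$$
Since $\|R\|^2_{I-B^*}=\|\check R\|_F^2$, substituting $R=\bar R+\check R$ in \eqref{eq: sdp} yields
\begin{equation}\label{eq: basic}
S+2\langle(I-B)\bar R,\check R\rangle-\|\check R\|_B^2\leq1.
\end{equation}
We show that $S$ dominates the other two terms. All bounds below hold simultaneously for all indices with probability approaching one. Those on the noise follow from Lemma \ref{lem: subgaussian} with $t=3\log N\leq3T$ and a union bound over at most $N^2$ events.

\smallskip
{\bf Step 1.} The group means are separated. The vector $\bar v_\gamma$ is $C/\sqrt{N_\gamma}$-sub-Gaussian, so $\|\bar v_\gamma\|^2\leq CT/N_{\min}$. Also, $\|\bar e_\gamma\|\leq\varepsilon$. Therefore,
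\begin{equation}\label{eq: means}
\|\bar r_\gamma-\alpha_\gamma\|\leq C\sqrt\Xi,\qquad\|\check r_i-v_i\|\leq C\sqrt\Xi.
\end{equation}
It follows that $\|\bar r_\gamma-\bar r_{\gamma'}\|\geq\Delta/2$ for $\gamma\neq\gamma'$, and so $S\geq\Delta^2\mu/8$.

\smallskip
{\bf Step 2.} We prove that $2|\langle(I-B)\bar R,\check R\rangle|\leq S/4$. Fix $i$ and $\gamma\neq g_i$, and put
$$
h=\bar r_{g_i}-\bar r_\gamma,\qquad f=(v_i+e_i)/N_{g_i}.
$$
Let $\bar x_\gamma$ be the mean of $x_j$ in group $\gamma$. Let $\Pi$ be the projection on the span of the two vectors
$$
\alpha_{g_i}-\alpha_\gamma,\qquad\bar v_{g_i}-v_i/N_{g_i}-\bar v_\gamma
$$
and the columns of $\bar x_{g_i}-x_i/N_{g_i}-\bar x_\gamma$. This projection has rank at most $d+2$ and does not involve the data of unit $i$. Thus $\|\Pi v_i\|^2\leq C(d+\log N)$. Whatever the value of $\tilde\beta$, the vector $h-f$ is in the range of $\Pi$. Since $\|v_i\|^2\leq CT$,
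$$
|v_i'h|=|(\Pi v_i)'h+v_i'(I-\Pi)f|\leq C\sqrt\Xi\,\|h\|+C\frac{T+\varepsilon^2}{N_{\min}}.
$$
Together with \eqref{eq: means} and $\|h\|\geq\Delta/2$, this gives
$$
|\check r_i'h|\leq C\sqrt\Xi\,\|h\|+C\Xi\leq\|h\|^2/16.
$$
The claim follows because $\langle(I-B)\bar R,\check R\rangle=\sum_{i,j}B_{ij}\check r_i'(\bar r_{g_i}-\bar r_{g_j})$.

\smallskip
{\bf Step 3.} We prove that $\|\check R\|_B^2\leq S/4$. The matrix $P=(I-B^*)B(I-B^*)$ is positive semidefinite. As the rows of $B$ sum to one,
\begin{equation}\label{eq: trace}
\tr(P)=G-\tr(B^*B)=\sum_{\gamma=1}^G\frac1{N_\gamma}\sum_{i\colon g_i=\gamma}\ \sum_{j\colon g_j\neq\gamma}B_{ij}\leq\frac\mu{N_{\min}}.
\end{equation}
For any $U$ with $B^*U=0$, we obtain two bounds:
\begin{align}
\|U\|_B^2&\leq\frac{\mu\|U\|^2}{N_{\min}},\label{eq: global}\\
\|U\|_B^2&\leq\mu\Big(\max_\gamma\frac{\|U_\gamma\|^2}{N_{\min}}+\max_{g_i\neq g_j}|u_i'u_j|\Big).\label{eq: blocks}
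\end{align}
The first holds because $\|U\|_B^2=\langle UU',P\rangle$. For the second, split $\sum_{i,j}B_{ij}u_i'u_j$ according to whether $g_i=g_j$. The pairs with $g_i\neq g_j$ give the last term, since $B_{ij}\geq0$. As $I-B^*$ is block diagonal, the other pairs contribute $\sum_\gamma\langle U_\gamma U_\gamma',P_{\gamma\gamma}\rangle\leq\max_\gamma\|U_\gamma\|^2\,\tr(P)$, where $P_{\gamma\gamma}$ are the diagonal blocks of $P$.

The rows of $\check E$ have norm at most $2\varepsilon$, so \eqref{eq: blocks} gives $\|\check E\|_B^2\leq8\varrho\varepsilon^2\mu$. Next, $\|\check V\|^2\leq\|V\|^2\leq C(N+T)$, so \eqref{eq: global} gives
$$
\|\check V\|_B^2\leq C\varrho(G+GT/N)\mu.
$$
Moreover, $\|\check V_\gamma\|^2\leq\|V_\gamma\|^2\leq C(N_{\max}+T)$. For $g_i\neq g_j$, the vectors $\check v_i$ and $\check v_j$ are independent and $2C_1$-sub-Gaussian, so $|\check v_i'\check v_j|\leq C\sqrt{T\log N}$. Thus \eqref{eq: blocks} gives
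$$
\|\check V\|_B^2\leq C\varrho\big(\sqrt{T\log N}+GT/N\big)\mu.
$$
Taking the smaller of the two bounds, we get $\|\check R\|_B^2\leq C\Xi\mu$. This is at most $S/4$ by Step 1.

\smallskip
{\bf Step 4.} By \eqref{eq: basic} and Steps 2 and 3, $S\leq2$. Then \eqref{eq: contraction} gives
$$
\|BR-\bar R\|_F\leq\|(I-B)\bar R\|_F+\|B\check R\|_F\leq\tfrac32\sqrt S\leq3.
$$
Since $\bar R\in\cM$ and $\Delta\to\infty$, \eqref{eq: kmeans} implies $\|\hat\Gamma(\tilde\beta)-\bar R\|_F\leq3(1+K)<\Delta/4$. By Step 1, units from different groups therefore have different rows in $\hat\Gamma(\tilde\beta)$. There are $G$ groups and at most $G$ distinct rows, so units from the same group have the same row.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $\hat A\in\cM$ have rows $\hat\alpha_{\hat g_i}'$. The pair $(\tilde\beta,\hat\Gamma(\tilde\beta))$ is feasible in \eqref{eq: ols}, so $\Phi(\hat\beta,\hat A)\leq\Phi(\tilde\beta)$. Part (i) follows from \eqref{eq: sandwich} and \eqref{eq: final}. By \eqref{eq: within}, the oracle estimator is unique, and
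$$
\hat\beta^0=\beta+\Big(\sum_i\check x_i'\check x_i\Big)^{-1}\sum_i\check x_i'v_i.
$$
Part (ii) now follows from Theorem \ref{thm: classifier}. Part (iii) follows from Slutsky's lemma, since $\check\Sigma\succeq c_1I_d$ by \eqref{eq: within}.
\end{proof}

\appendix

\section{Technical Lemmas}

The first lemma collects standard facts. In it, $C$ is an absolute constant.

\begin{lemma}\label{lem: subgaussian}
Let $t>0$.
\begin{enumerate}
\item[(i)] If $\xi$ is $\sigma$-sub-Gaussian and $\Pi$ is an orthogonal projection of rank at most $k$ that is independent of $\xi$, then $\Pr(\|\Pi\xi\|^2>C\sigma^2(k+t))\leq2e^{-t}$.
\item[(ii)] If an $n\times T$ matrix $U$ has independent $\sigma$-sub-Gaussian rows, then $U$ is $C\sigma$-sub-Gaussian as a vector in $\R^{nT}$, and $\Pr(\|U\|^2>C\sigma^2(n+T+t))\leq2e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), condition on $\Pi$. The unit sphere of its range has a $1/4$-net with at most $9^k$ points \cite[Corollary 4.2.13]{V18}, and $\|\Pi\xi\|$ is at most twice the maximum of $u'\xi$ over the net. Apply the sub-Gaussian tail bound and the union bound. The first claim in (ii) is \cite[Proposition 2.6.1]{V18}. For the second, $\|U\|$ is at most twice the maximum of $\langle U,au'\rangle$ over $a$ and $u$ in $1/4$-nets of the two unit spheres, and there are at most $9^{n+T}$ such pairs.
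\end{proof}

Applied to the projection on $\tilde\xi$, part (i) shows that independent $\sigma$-sub-Gaussian vectors $\xi,\tilde\xi\in\R^T$ satisfy $|\xi'\tilde\xi|\leq C\sigma^2\sqrt{(1+t)(T+t)}$ with probability at least $1-4e^{-t}$.

\begin{lemma}\label{lem: noise}
Under Assumption \ref{as: noise}, there is a function $\kappa\geq1$ of $V$ with $\kappa^2=O_P(GT+NH)$ such that, for all $A\in\cM$ and $B\in\cK$,
$$
|\langle V,A-\Gamma\rangle|\leq\kappa\|A-\Gamma\|_F,\qquad\|V\|_B\leq\kappa,\qquad|\langle V,(I-B)\Gamma\rangle|\leq\kappa\|\Gamma\|_{I-B}.
$$
\end{lemma}

\begin{proof}
It suffices to treat each inequality separately. Note that $\log G\leq\min\{G,\log N\}\leq H$.

For $\nu\in\{1,\dots,G\}^N$, let $\mathcal L_\nu$ be the linear span of $\Gamma$ and all matrices whose $i$-th row depends only on $\nu_i$. Its dimension is at most $GT+1$, and every $A-\Gamma$ belongs to some $\mathcal L_\nu$. Apply Lemma \ref{lem: subgaussian} with $t=2N\log G$ and take a union bound over $\nu$. With probability at least $1-2G^{-N}$, the projections of $V$ on all these spaces have squared norms at most $C(GT+N\log G)$. This gives the first inequality.

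For the second, we have $\|V\|_B^2\leq G\|V\|^2=O_P(GT+NG)$. Because the entries of $B$ are nonnegative and sum to $N$, we also have
$$
\|V\|_B^2\leq G\max_i\|v_i\|^2+N\max_{i\neq j}|v_i'v_j|=O_P\big(GT+N\sqrt{T\log N}\big).
$$

For the third, let $\eta_i=\max_\gamma|v_i'(\alpha_{g_i}-\alpha_\gamma)|/\|\alpha_{g_i}-\alpha_\gamma\|$, with $0/0=0$. This is a maximum of $G$ sub-Gaussian variables, so $\E[\eta_i^2]\leq C\log G$. By the Cauchy--Schwarz inequality and \eqref{eq: laplacian},
$$
|\langle V,(I-B)\Gamma\rangle|\leq\sum_{i,j}B_{ij}\eta_i\|\alpha_{g_i}-\alpha_{g_j}\|\leq\Big(2\sum_i\eta_i^2\Big)^{1/2}\|\Gamma\|_{I-B},
$$
and $\sum_i\eta_i^2=O_P(N\log G)$.
\end{proof}

\section{Proofs of Remaining Results}\label{app: remaining}

\begin{proof}[Proof of Theorem \ref{thm: spectral}]
Let $B$ be an orthogonal projection of rank $G$. Then \eqref{eq: contraction} holds and $\|V\|_B\leq\sqrt G\|V\|$. Since $(I-B)\Gamma$ has rank at most $G$, we also have $|\langle V,(I-B)\Gamma\rangle|\leq\sqrt G\|V\|\|\Gamma\|_{I-B}$. Thus Lemma \ref{lem: noise} holds for these matrices with $G$ in place of $H$. The new $\hat B(b)$ minimizes $\|R(b)\|^2_{I-B}$ over them, and $B^*$ is one of them. The proof of Theorem \ref{thm: search} therefore applies unchanged.

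Under the additional conditions, $\|\tilde\beta-\beta\|=o_P(1)$. Hence $\max_i\|x_i(\tilde\beta-\beta)\|=o_P(\sqrt T)$, and \eqref{eq: denoise} gives $\|\hat\Gamma(\tilde\beta)-\Gamma\|_F^2=o_P(NT)$. Every group has size of order $N$, so for each $\gamma$ some row $a_\gamma'$ of $\hat\Gamma(\tilde\beta)$ satisfies $\|a_\gamma-\alpha_\gamma\|=o_P(\sqrt T)$. With probability approaching one, these $G$ rows are distinct, and so there are no others.

Put $r_i=y_i-x_i\tilde\beta$. Uniformly over $i$ and $\gamma\neq g_i$, we have $\|r_i-a_{g_i}-v_i\|=o_P(\sqrt T)$ and, by Lemma \ref{lem: subgaussian},
$$
|v_i'(a_{g_i}-a_\gamma)|\leq O_P(\sqrt{\log N})\|\alpha_{g_i}-\alpha_\gamma\|+o_P(T).
$$
Therefore,
\begin{align*}
\|r_i-a_\gamma\|^2-\|r_i-a_{g_i}\|^2&=\|a_{g_i}-a_\gamma\|^2+2(r_i-a_{g_i})'(a_{g_i}-a_\gamma)\\
&=(1+o_P(1))\|\alpha_{g_i}-\alpha_\gamma\|^2
\end{align*}
uniformly, and all units are classified correctly. The claims about $\hat\beta$ follow as in the proof of Theorem \ref{thm: main}.
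\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: hard}]
In this proof, $C$ denotes absolute constants. We use two published results.

Valiant and Vazirani \cite{VV86} give a randomized polynomial-time map of Boolean formulas that preserves unsatisfiability and sends a satisfiable formula, with inverse polynomial probability, to one with exactly one satisfying assignment.

The smooth and strong canonical PCPs of Paradise \cite{P21} give constants $\sigma\in(0,1)$ and $q$ and a polynomial-time map from formulas to 3-CNF formulas with the following properties. The map preserves the number of satisfying assignments. Each variable of the output occurs at most $q$ times. An assignment at relative Hamming distance $\delta$ from the set of satisfying assignments violates at least a fraction $\sigma\delta$ of the clauses, where the distance from the empty set is one. Such stable formulas were used to prove hardness for K-means in \cite{FKS19}.

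Apply the two maps in turn to a formula $\phi$ of length $n$. We obtain a 3-CNF formula $\psi$ with $p$ variables and $m$ clauses. If $\phi$ is unsatisfiable, every assignment violates at least $\sigma m$ clauses. If $\phi$ is satisfiable, then with inverse polynomial probability $\psi$ has a unique satisfying assignment $a^*$; call this the \emph{good case}. In the good case every variable occurs in $\psi$, so $p\leq3m$. We reject at once if $p>3m$.

\smallskip
{\bf Step 1.} We turn $\psi$ into a linear system. For each clause $k$, introduce $s_{k1},s_{k2}\in\{0,1\}$ and the equation
$$
(\text{number of true literals in clause }k)-s_{k1}-2s_{k2}=1.
$$
This is an integer system $Fu=h$ in $u=(a,s)\in\{0,1\}^d$, where $2m\leq d=p+2m\leq5m$. The absolute row sums of $F$ are at most $6$ and its absolute column sums are at most $\max\{q,2\}$, so $\|F\|\leq C$.

In the good case, the system has a unique Boolean solution $u^*=(a^*,s^*)$. Take any Boolean $u=(a,s)$ and put $\Lambda=\|F(u-u^*)\|^2$. At most $\Lambda$ equations fail at $u$, and the equation of every violated clause fails. Hence $\Lambda\geq\sigma m\|a-a^*\|^2/p\geq\sigma\|a-a^*\|^2/3$. The pair $(s_{k1},s_{k2})$ can differ from its value in $s^*$ only if equation $k$ fails or clause $k$ contains a variable on which $a$ and $a^*$ differ. So $\|s-s^*\|^2\leq2\Lambda+2q\|a-a^*\|^2$. We conclude that
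\begin{equation}\label{eq: stable}
\|u-u^*\|\leq C\|F(u-u^*)\|\quad\text{for all }u\in\{0,1\}^d.
\end{equation}

\smallskip
{\bf Step 2.} We turn the system into a panel. Let $\iota_j$ be the coordinate vectors of $\R^d$, and let $F_k'$ be the rows of $F$. Consider the following list of types $(\xi,\mu)\in\mathbb Z^d\times\mathbb Z$:
\begin{gather*}
(-\iota_j,0)\ \text{ and }\ (\iota_j,1),\qquad j=1,\dots,d;\\
(\theta F_k,\ \theta h_k+\chi),\qquad k=1,\dots,m,\quad\theta\in\{-1,0,1\},\quad\chi\in\{0,1\}.
\end{gather*}
The list has $n_1=2d+6m\in[2d,5d]$ entries. Let $N=T$ be a large multiple of $n_1$ with $L_N\geq144d$, and give each entry to $N/n_1$ units. With $\lambda=\lceil\sqrt d\rceil$ and random signs $v_{it}$, set
$$
x_{it}=\lambda\xi_i,\qquad y_{it}=\mu_i+v_{it}.
$$
These data can be generated from $\psi$ alone.

In the good case, put $\beta=u^*/\lambda$, so that $\|\beta\|\leq1$. For the listed types, $\mu-\xi'u^*$ equals $u_j^*$, $1-u_j^*$, and $\chi$, respectively. Thus \eqref{eq: model} holds with two groups of equal size and effects $0$ and $1$. Assumption \ref{as: size} holds because
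$$
\frac1{NT}\sum_ix_i'x_i=\frac{\lambda^2}{n_1}(2I_d+4F'F)\preceq CI_d,\qquad\frac{\|x_i\|^2}T\leq36\lambda^2\leq144d.
$$

\smallskip
{\bf Step 3.} We verify \eqref{eq: BM} in the good case. The group with effect $0$ consists of the types with $\xi=(2u_j^*-1)\iota_j$ and those with $\xi=\theta F_k$ and $\chi=0$. Any $\nu$ splits this group into at most two cells. Hence the quadratic form in \eqref{eq: BM}, evaluated at $\delta$, is at least $\lambda^2\Psi/n_1\geq\Psi/5$, where
$$
\Psi=\sum_{\text{types in this group}}\ \min_{l=1,2}(\xi'\delta-z_l)^2
$$
for some numbers $z_1,z_2$ with $|z_1|\leq|z_2|$.

The types with $\theta=0$ give $mz_1^2\leq\Psi$. For each $k$, two of the numbers $-F_k'\delta,\,0,\,F_k'\delta$ have the same nearest $z_l$, which gives $\|F\delta\|^2\leq2\Psi$. Obtain $u\in\{0,1\}^d$ from $u^*$ by flipping those coordinates $j$ for which $(2u_j^*-1)\delta_j$ is closer to $z_2$ than to $z_1$. For a flipped coordinate,
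$$
|\delta_j+z_2(u_j-u_j^*)|=|(2u_j^*-1)\delta_j-z_2|.
$$
For any other coordinate, the left-hand side is at most $|(2u_j^*-1)\delta_j-z_1|+|z_1|$. Thus
$$
\|\delta+z_2(u-u^*)\|\leq\sqrt\Psi+\sqrt d\,|z_1|\leq C\sqrt\Psi.
$$
By \eqref{eq: stable},
$$
\|z_2(u-u^*)\|\leq C\|z_2F(u-u^*)\|\leq C\big(\|F\delta\|+\|F\|\sqrt\Psi\big)\leq C\sqrt\Psi.
$$
So $\|\delta\|^2\leq C\Psi$. This proves \eqref{eq: BM} with an absolute constant $c_1$, and the model belongs to $\mathcal P_N(L_N)$.

\smallskip
{\bf Step 4.} Run the estimator on these data, and reject if it exceeds its time bound or returns no vector in $\R^d$. Otherwise, round the first $p$ coordinates of $\lambda\check\beta$ to $\{0,1\}$, and accept if the resulting assignment violates fewer than $\sigma m$ clauses.

An unsatisfiable $\phi$ is never accepted. In the good case, with probability at least $1/2$, at most $4\lambda^2\epsilon_0^2\leq80m\epsilon_0^2$ coordinates are rounded incorrectly. Then at most $80qm\epsilon_0^2$ clauses are violated, and we accept provided that $\epsilon_0^2<\sigma/(80q)$. Polynomially many independent repetitions of the whole procedure therefore decide satisfiability with one-sided error, in time polynomial in $n$ and $N$.

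Finally, $d\leq n^{k_0}$ for an absolute constant $k_0$ and all $n\geq2$. In case (i), $N$ can be taken polynomial in $d$. In case (ii), we can take $N=\exp(O(d^{1/a}))$. Both claims follow.
\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rem: examples}(b)]
Lemma \ref{lem: subgaussian}(ii) gives $\max_i\|z_i\|^2\leq CT$ with probability approaching one. This yields Assumption \ref{as: size} with bounded $\bar L$. By independence, $\E\|x_i'v_i\|^2\leq C\E\|x_i\|_F^2=O(dT)$, so $D=O(d)$.

For Assumption \ref{as: id}, fix $\nu$. Enlarge the space $\mathcal L_\nu$ from Lemma \ref{lem: noise} by the $d$ matrices $(\varsigma_{itk})_{i,t}$, and project on its orthogonal complement. The complement has dimension $n\geq NT-GT-d-1=(1-o(1))NT$. If $\nu$ labels the rows of $A$, the projection of $\Gamma+X(\delta)-A$ has coordinates $Z_\nu\delta$, where $Z_\nu$ is an $n\times d$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt n-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Take $t=\sqrt{NT}/4$. Since there are $G^N=e^{o(NT)}$ choices of $\nu$, Assumption \ref{as: id} holds with $c_1=1/4$.
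\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rem: nesting}]
Assumptions \ref{as: noise} and \ref{as: id} were discussed in Section \ref{sec: theory}. In \cite{CM22}, $d$ and $G$ are fixed, and $x_i=\varsigma_i+z_i$, where $\varsigma_i$ is non-stochastic with bounded entries and the columns of $z_i$ are uniformly sub-Gaussian. Lemma \ref{lem: subgaussian}(i) thus gives Assumption \ref{as: size} with bounded $\bar L$. Also, $\E\|x_i\|_F^2+\E\|\varsigma_i'v_i\|^2=O(T)$.

The vectors $u_i=z_i'v_i/T$ are independent, have mean zero, and have bounded fourth moments. Hence $N^{-1/2}\sum_iu_i$ has a bounded fourth moment. It is $O_P(T^{-1/2})$ by Assumption 3.2(i) of \cite{CM22}. By uniform integrability, its second moment $N^{-1}\sum_i\E\|u_i\|^2$ tends to zero. Thus $D=o(T)$ and $\tau\to0$. Assumptions 3.4--3.6 of \cite{CM22} give $\Delta^2\geq cT$, bounded $\varrho$, and $\log N=o(T)$, and so Assumption \ref{as: sep} holds.
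\end{proof}

\end{document}
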